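\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\QMA}{\mathsf{QMA}}
\newcommand{\BQP}{\mathsf{BQP}}
\newcommand{\BPP}{\mathsf{BPP}}
\newcommand{\NP}{\mathsf{NP}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Online Learning of Quantum States from Ground-State Energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose an adversary names two-outcome measurements of an unknown $n$-qubit state, one at a time, and we must predict each acceptance probability to within $\varepsilon$. This can be done with $O(n/\varepsilon^2)$ mistakes, but the standard learners evaluate Gibbs states or postselected states, which calls for an oracle that counts. We show that an oracle for ground-state energies, that is, for $\QMA$, is enough. If the measurements come from an efficiently implementable family with $m$-bit names, then a randomized polynomial-time learner with this oracle makes $O(nm/\varepsilon^2)$ mistakes. A variant has regret $O(T^{3/4}(nm)^{1/4})$ and predicts approximately according to a quantum state, a task that is also $\QMA$-hard. It follows that one-turn refereed games between a quantum player and a classical player can be solved in $\BPP^{\QMA}$. The names matter: if each measurement arrives as a new black box, a learner with a $\QMA$ oracle and $2^{n/7}$ queries does essentially no better than guessing for $2^{n/7}$ rounds. The same method gives a unitary oracle relative to which the quantum analogue of Stockmeyer's approximate counting theorem is false.
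\end{abstract}

\section{Introduction}

An $n$-qubit state has exponentially many parameters, yet little data is needed to predict its behavior. Aaronson, Chen, Hazan, Kale and Nayak~\cite{achkn} showed that this holds even against an adversary. A learner who sees measurements $E_1,E_2,\ldots$, each followed by an approximation of $\Tr(E_t\rho)$, can predict all but $O(n/\varepsilon^2)$ of these values to within $\varepsilon$. Their algorithms take exponential time, and they asked when polynomial time suffices.

How much computational power does online learning of quantum states require? To pose the question we let measurements be specified by circuits. Some extra power is needed, since an efficient learner would break pseudorandom functions~\cite{aar07}. For classical concepts, an $\NP$ oracle suffices. Bshouty, Cleve, Gavald\`a, Kannan and Tamon~\cite{bcgkt} run the halving algorithm, using the fact that an $\NP$ oracle can approximately count the surviving hypotheses~\cite{stock}. Thus the ability to \emph{fit} data yields the ability to \emph{predict} it online. This principle underlies the strong form of the Karp--Lipton theorem~\cite{bcgkt,kw}, and the solution of succinct zero-sum games with an $\NP$ oracle~\cite{cai,fiku}.

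Fitting a quantum state to data is a $\QMA$ problem~\cite{ar,liu}, and so is no harder than estimating a ground-state energy. The learners of~\cite{achkn} ask for more. Their postselection learner is naturally implemented with a $\mathsf{PP}$ oracle~\cite{aar05}. Their Matrix Multiplicative Weights (MMW) learner predicts a derivative of a log-partition function, and approximating quantum partition functions amounts to estimating the dimension of a space of quantum witnesses~\cite{bcgw}. No reduction from that problem to $\QMA$ is known. Hashing a set leaves a few of its elements, whereas a small subspace is typically almost orthogonal to everything that passes a hash test.

We prove that a $\QMA$ oracle suffices nonetheless. Throughout, complexity classes are classes of promise problems. An \emph{$(n,m,s)$-family} is a collection of two-outcome measurements $E_y$ on $n$ qubits, indexed by names $y\in\{0,1\}^m$, and implemented by one given circuit of size $s$ that takes $y$ as a classical input. The unknown state is arbitrary, and need not be efficiently preparable.

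\begin{theorem}\label{thm:mistake}
There is a classical randomized learner with a $\QMA$ oracle that does the following for every $(n,m,s)$-family and every $n$-qubit state $\rho$. In round $t$ it receives a name $y_t$, outputs a number $v_t$ in time $\mathrm{poly}(s,1/\varepsilon,\log(t/\delta))$, and receives $b_t$ with $|b_t-\Tr(E_{y_t}\rho)|\le\varepsilon/3$. With probability at least $1-\delta$, we have $|v_t-\Tr(E_{y_t}\rho)|>\varepsilon$ for at most $O(nm/\varepsilon^2)$ values of $t$. The names and the feedback may be chosen adaptively.
\end{theorem}

For Pauli measurements the bound is $O(n^2/\varepsilon^2)$. For all measurements made of $g$ gates from a finite gate set it is $O(ng\log(n+g)/\varepsilon^2)$.

Our second result covers data that need not come from any state. Here the predictions follow a hypothesis state, and for such learners the oracle is also necessary.

\begin{theorem}\label{thm:regret}
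There is a classical randomized learner with a $\QMA$ oracle, running in time $\mathrm{poly}(s,T,\log(1/\delta))$, with the following guarantees. For any $T$ adaptively chosen measurements from an $(n,m,s)$-family, and convex $L$-Lipschitz losses, with probability at least $1-\delta$:
\begin{enumerate}
\item[(i)] the regret is $O(LT^{3/4}(nm)^{1/4})$, and
\item[(ii)] each prediction is within $O((nm/T)^{1/4})$ of $\Tr(E_{y_t}\omega_t)$, for a state $\omega_t$ that is determined before $y_t$ is revealed.
\end{enumerate}
A polynomial-time quantum algorithm with no oracle can meet both guarantees if and only if $\BQP=\QMA$.
\end{theorem}

As in the classical case, a learner can be used to solve games.

\begin{corollary}\label{cor:games}
For an $(n,m,s)$-family, the value $\max_\rho\min_y\Tr(E_y\rho)$ can be estimated to within $\varepsilon$ in randomized time $\mathrm{poly}(s,1/\varepsilon)$ with a $\QMA$ oracle. Consequently:
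\begin{enumerate}
\item[(i)] $\mathsf{CQRG}(1)\subseteq\BPP^{\QMA}$, and
\item[(ii)] if $\NP\subseteq\BQP/\mathsf{qpoly}$, then $\mathsf{\Pi}_2^p\subseteq\BPP^{\QMA}$.
\end{enumerate}
\end{corollary}

Here $\mathsf{CQRG}(1)$ is the class of one-turn quantum refereed games in which one player's message is classical. Ghosh and Watrous~\cite{gw} placed it in the counting class $\exists\cdot\mathsf{PP}$. Part~(ii) is a Karp--Lipton theorem for quantum advice. Under the same hypothesis, Aaronson and Drucker~\cite{ad} obtained $\mathsf{\Pi}_2^p\subseteq\QMA^{\QMA}$.

Our learners use the names in an essential way, since their oracle queries range over measurements that have not yet appeared. The classical halving algorithm has no such need: it treats each test as a black box. We show that no learner for quantum states can work like that. The precise model is given in Section~\ref{sec:blackbox}.

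\begin{theorem}\label{thm:blackbox}
Let $n$ be sufficiently large, $\varepsilon<1/2$, and $q,T\le 2^{n/7}$. There is a distribution over commuting projectors $E_1,\ldots,E_T$, pure states $\rho$ with every $\Tr(E_t\rho)\in\{0,1\}$, and valid $\QMA$ oracles, on which every black-box learner with budget $q$ makes at least $(1/2-2^{-n/5})T$ mistakes in expectation. This holds even with exact feedback.
\end{theorem}

The hard instance is a classical one written in a hidden basis. Were the projectors diagonal in the standard basis, halving with the same oracle would make $O(n)$ mistakes. The proof also shows that no technique which relativizes to unitary oracles can implement MMW with a $\QMA$ oracle.

\begin{theorem}\label{thm:oracle}
There is an oracle, consisting of a classical language and reflections $\I-2P_n$ about $n$-qubit subspaces, relative to which $\BQP=\QMA$, but no polynomial-time quantum algorithm estimates $\Tr P_n$ to within a factor $2^{n/6}$.
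\end{theorem}

The partition function $\Tr e^{-n(\I-P_n)}$ is within $1$ of $\Tr P_n$. So in this world ground-state energies are easy and partition functions are hard. Theorems~\ref{thm:mistake} and~\ref{thm:regret} relativize, and our learners run there in polynomial time.

The weaker oracle has a price. The mistake bound in Theorem~\ref{thm:mistake} is $m$ times the bound of~\cite{achkn}, and the regret in Theorem~\ref{thm:regret} grows as $T^{3/4}$ in place of $\sqrt{T}$. We do not know whether either loss is necessary for named measurements.

The main idea is to count \emph{experiments} instead of states. Each list of names receives a weight that is exponential in the Rademacher complexity, on that list, of the states that fit the data. The total weight is a sum over classical strings, so hashing applies to it. Its logarithm is small, because $n$ qubits cannot correlate with many more than $n$ random bits. It also behaves like a volume. Suppose a measurement splits the surviving states into two separated parts, and some list is heavy for both. Then appending that measurement gives a much heavier list. So the two parts share little weight, and we can run the halving algorithm.

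This argument is a weighted version of the counting of shattered sets by Pajor~\cite{pajor} and by Alon, Ben-David, Cesa-Bianchi and Haussler~\cite{abch}. Rademacher complexities~\cite{rss} and shattering probabilities~\cite{ghms} have served as potentials before, in settings where future inputs are known or can be sampled. The closest quantum result is $\BQP/\mathsf{qpoly}\subseteq\QMA/\mathsf{poly}$~\cite{ad}. It gives every state a short classical description from which a $\QMA$ oracle can make predictions. That construction starts from the state itself, and searching through its descriptions puts one oracle on top of another. Our lower bounds combine Kretschmer's use of concentration of measure against $\QMA$~\cite{kret} with the polynomial method for $\QMA$ counting~\cite{akkt,sy,nirkhe}. Those counting bounds concern a single $\QMA$ protocol. They hold already for classical sets, which $\BPP^{\NP}$ can count.

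\subsection{Structure of the paper}

Section~\ref{sec:prelim} fixes notation and records what a $\QMA$ oracle can compute. Section~\ref{sec:mistake} introduces the potential and proves Theorem~\ref{thm:mistake}. Section~\ref{sec:regret} gives the regret algorithm, and Section~\ref{sec:blackbox} treats black-box measurements. The remaining proofs are in the appendices.

\section{Preliminaries and definitions}\label{sec:prelim}

Let $C_n$ be the set of $n$-qubit density matrices. A two-outcome measurement is a matrix $0\preceq E\preceq\I$, and it accepts $\rho$ with probability $\Tr(E\rho)$. Logarithms are natural unless marked, and $x_+=\max(x,0)$. We assume $m\ge1$, $s\ge n+m$ and $\varepsilon\le1$. Real parameters are handled to polynomially many bits.

\paragraph{Regret.} After predicting $v_t\in[0,1]$, the learner suffers loss $\ell_t(v_t)$ and is given a subderivative $\ell_t'(v_t)\in[-L,L]$. The horizon $T$ is known. The regret is
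\[
\sum_{t=1}^T\ell_t(v_t)-\min_{\varphi\in C_n}\sum_{t=1}^T\ell_t(\Tr(E_{y_t}\varphi)).
\]

\paragraph{The oracle.} For a verifier circuit $V$, let $\val(V)$ be its largest acceptance probability over all witness states. A $\QMA$ oracle is \emph{valid} if it says yes whenever $\val(V)\ge2/3$, and no whenever $\val(V)\le1/3$. Algorithms must work with every valid oracle.

Call a polynomially bounded real function $f$ on strings \emph{certifiable} if the following problem is in $\QMA$: given $x$, a threshold $\theta$, and an integer $a$ in unary, accept if $f(x)\ge\theta$ and reject if $f(x)\le\theta-1/a$. Binary search with the oracle estimates a certifiable function to any inverse polynomial accuracy.

\begin{lemma}\label{lem:cert}
(a) Let the input consist of circuits for measurements $E_1,\ldots,E_J$ and a function $g:\mathbb{R}^J\to\mathbb{R}$. Suppose $g$ can be evaluated in polynomial time, and that $|g(0)|$ and the Lipschitz constant of $g$ are polynomially bounded. Then $\max_{\rho}g(\Tr(E_1\rho),\ldots,\Tr(E_J\rho))$ is certifiable.

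(b) Certifiable functions are closed under sums of polynomially many terms with efficiently computable, polynomially bounded, nonnegative coefficients. They are also closed under maxima over nonempty, efficiently recognizable sets of strings of polynomial length.
\end{lemma}

\begin{lemma}\label{lem:count}
Let $f(x,z)$ be certifiable, where $z$ ranges over a nonempty, efficiently recognizable subset of $\{0,1\}^k$. With a $\QMA$ oracle one can estimate $\log\sum_z e^{f(x,z)}$ to within $1/a$, with probability $1-\delta$, in time $\mathrm{poly}(|x|,k,a,\log(1/\delta))$.
\end{lemma}

Lemma~\ref{lem:cert} is essentially due to Aharonov and Regev~\cite{ar}. Lemma~\ref{lem:count} is Stockmeyer's method, in a weighted form like that of~\cite{wish}. Appendix~\ref{app:aux} proves both.

\section{Learning Using Rademacher Complexity}\label{sec:mistake}

\subsection{The potential}

We record the data seen so far in a \emph{penalty}, a continuous function $F:C_n\to\mathbb{R}$. For a list of names $S=(y_1,\ldots,y_k)$, possibly empty and possibly with repetitions, define
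\[
U_S(F):=\E_\sigma\max_{\varphi\in C_n}\Big[\sum_{i=1}^k\sigma_i\Tr(E_{y_i}\varphi)-F(\varphi)\Big],
\]
where $\sigma$ is uniform in $\{\pm1\}^k$. Write $Sy$ for the list $S$ followed by $y$. Put $\kappa:=(m+1)\log2$. For a parameter $\beta>0$, the potential is the following sum over all finite lists:
\[
\Phi(F):=\sum_S e^{\beta U_S(F)-2\kappa|S|}.
\]
The map $S\mapsto Sy$ is injective, so for every name $y$,
\begin{equation}\label{eq:append}
\sum_S e^{\beta U_{Sy}(F)-2\kappa|S|}\le e^{2\kappa}\,\Phi(F).
\end{equation}

\begin{lemma}\label{lem:range}
Let $B:=\beta^2n/(2\kappa)$. Then $1\le e^{\beta\min F}\,\Phi(F)\le2e^{B}$. Lists longer than $K$ contribute at most a fraction $2^{-K}e^B$ of $\Phi(F)$.
\end{lemma}

\begin{proof}
The empty list gives the lower bound. For a list of length $k$, let $X=\sum_i\sigma_iE_{y_i}$. Applying the Golden--Thompson inequality once for each summand, as in~\cite{aw}, gives $\E\Tr e^{xX}\le2^n(\cosh x)^k\le2^ne^{kx^2/2}$ for all $x>0$. By Jensen's inequality and the best choice of $x$, we get $\E\lambda_{\max}(X)\le\sqrt{2kn}$. Hence $U_S(F)\le\sqrt{2kn}-\min F$.

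Now $\beta\sqrt{2kn}-\kappa k\le B$, and there are $2^{mk}=2^{-k}e^{\kappa k}$ lists of length $k$. Together they contribute at most $2^{-k}e^{B-\beta\min F}$. Sum over $k$.
\end{proof}

For a name $y$ and a number $a$, define two ways to extend a penalty:
\[
F^{y\le a}(\varphi):=F(\varphi)+(\Tr(E_y\varphi)-a)_+,\qquad
F^{y\ge a}(\varphi):=F(\varphi)+(a-\Tr(E_y\varphi))_+.
\]
The next lemma is the sense in which $\Phi$ behaves like a volume.

\begin{lemma}\label{lem:split}
For all $F$, $y$, $a$ and $\gamma>0$,
\[
\Phi(F^{y\le a})+\Phi(F^{y\ge a+\gamma})\le\big(1+e^{2\kappa-\beta\gamma/2}\big)\,\Phi(F).
\]
\end{lemma}

\begin{proof}
Fix $S$, and let $u=U_S(F^{y\le a})$ and $u'=U_S(F^{y\ge a+\gamma})$. Both penalties are at least $F$, so $\max(u,u')\le U_S(F)$. Every real $p$ satisfies
\[
-p\ge-a-(p-a)_+\qquad\text{and}\qquad p\ge a+\gamma-(a+\gamma-p)_+.
\]
In $U_{Sy}(F)$, condition on the last sign and apply the matching inequality to $p=\Tr(E_y\varphi)$. This gives
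\[
U_{Sy}(F)\ge\tfrac12(u-a)+\tfrac12(u'+a+\gamma)\ge\min(u,u')+\gamma/2.
\]
Therefore $e^{\beta u}+e^{\beta u'}\le e^{\beta U_S(F)}+e^{-\beta\gamma/2}e^{\beta U_{Sy}(F)}$. Multiply by $e^{-2\kappa|S|}$, sum over $S$, and use Eq.~\eqref{eq:append}.
\end{proof}

Call a penalty \emph{explicit of size $M$} if it is given as a sum of at most $M$ terms of the form $c\Tr(E_y\varphi)$, $(\Tr(E_y\varphi)-c)_+$ or $(c-\Tr(E_y\varphi))_+$, with $|c|\le2$.

\begin{lemma}\label{lem:compute}
With a $\QMA$ oracle, each of the following can be done with probability $1-\delta$ in time $\mathrm{poly}(s,M,\beta,a,\log(1/\delta))$.
\begin{enumerate}
\item[(a)] Given an explicit penalty $F$ of size $M$, estimate $\log\Phi(F)$ to within $1/a$.
\item[(b)] Given also $\eta\in[0,1]$, find a name $y$ that maximizes $\log\Phi(F+\eta\Tr(E_y\,\cdot\,))$ to within $1/a$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:compute}.

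\subsection{Proof of Theorem~\ref{thm:mistake}}

The learner predicts an approximate median with respect to $\Phi$.

\begin{algorithm}[H]
\caption{Halving with a $\QMA$ oracle}
\begin{algorithmic}[1]
\STATE Set $\gamma:=1/\lceil3/\varepsilon\rceil$, $\beta:=8\kappa/\gamma$ and $F:=0$.
\FOR{$t=1,2,\ldots$}
\STATE Receive $y=y_t$. For each $a\in\{0,\gamma,\ldots,1\}$, estimate $r(a):=\Phi(F^{y\le a})/\Phi(F)$ to within $1/16$.
\STATE Predict the least $a$ whose estimate is at least $1/2$, and call it $v_t$. Receive $b_t$.
\STATE If $b_t>v_t+2\varepsilon/3$, replace $F$ by $F^{y\ge v_t+\gamma}$.
\STATE If $b_t<v_t-2\varepsilon/3$, replace $F$ by $F^{y\le v_t-\gamma}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $r(a)\le1$, Lemma~\ref{lem:compute} supplies the estimates. Allow total failure probability $\delta/(2t^2)$ in round $t$. Each round uses fresh randomness, so with probability at least $1-\delta$ all estimates in all rounds are accurate. Assume this. The prediction is well defined because $r(1)=1$.

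Every mistake has $|b_t-v_t|>2\varepsilon/3$, and so causes an update. In line~5 we have $\Tr(E_y\rho)>v_t+\gamma$, and in line~6 we have $\Tr(E_y\rho)<v_t-\gamma$. In both cases the new term vanishes at $\rho$. So $\min F=0$ throughout, and Lemma~\ref{lem:range} gives
\[
1\le\Phi(F)\le2\exp(32\kappa n/\gamma^2).
\]

We claim that each update multiplies $\Phi(F)$ by at most $5/8$. In line~6, the point $v_t-\gamma$ is on the grid and was passed over, so $r(v_t-\gamma)\le9/16$. In line~5 we use $r(v_t)\ge7/16$ and $e^{2\kappa-\beta\gamma/2}=e^{-2\kappa}\le1/16$. Lemma~\ref{lem:split} then gives
\[
\Phi(F^{y\ge v_t+\gamma})\le\Big(\frac{17}{16}-\frac7{16}\Big)\Phi(F)=\frac58\,\Phi(F).
\]
Hence there are $O(\kappa n/\gamma^2)=O(nm/\varepsilon^2)$ updates. The learner stops updating if this bound is ever exceeded. So $F$ always has polynomial size, and the running time follows from Lemma~\ref{lem:compute}.\qed

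\section{Learning with Hypothesis States}\label{sec:regret}

For Theorem~\ref{thm:regret} we use linear penalties. Identify a Hermitian matrix $H$ with the penalty $\varphi\mapsto\Tr(H\varphi)$, and let $\Psi(H):=\beta^{-1}\log\Phi(H)$. The terms of $\Phi(H)$, normalized, form a distribution $\pi$ on lists. Draw $S\sim\pi$ and uniform signs $\sigma$, and take any ground state of $H-\sum_i\sigma_iE_{y_i}$. Let $\omega(H)$ be the resulting mixed state. This is Follow-the-Perturbed-Leader~\cite{kv}, with a perturbation that adapts to $H$.

For $0<\eta\le1$, define the difference quotients
\[
p_y^-(H):=\frac{\Psi(H)-\Psi(H+\eta E_y)}{\eta},\qquad
p_y^+(H):=\frac{\Psi(H-\eta E_y)-\Psi(H)}{\eta}.
\]
They pin down the behavior of $\omega(H)$ on every measurement in the family.

\begin{lemma}\label{lem:smooth}
Let $\beta=4\sqrt{\kappa/\eta}$ and $\Delta:=2\sqrt{\kappa\eta}$. For all $H$ and $y$,
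\[
0\le p_y^-(H)\le\Tr(E_y\,\omega(H))\le p_y^+(H)\le p_y^-(H)+\Delta.
\]
\end{lemma}

\begin{algorithm}[H]
\caption{Regret minimization with a $\QMA$ oracle}\label{alg:regret}
\begin{algorithmic}[1]
\STATE Set $\eta:=\sqrt{n/(\kappa T)}$ and $H_1:=0$, with $\beta$ and $\Delta$ as in Lemma~\ref{lem:smooth}.
\FOR{$t=1,\ldots,T$}
\STATE Receive $y_t$. Predict an estimate $v_t\in[0,1]$ of $p^-_{y_t}(H_t)$ with error at most $\Delta$.
\STATE Set $g_t:=\ell_t'(v_t)/L$ and $H_{t+1}:=H_t+\eta g_tE_{y_t}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The matrix $H_t$ is stored as a list of names and coefficients. It determines the hypothesis $\omega_t:=\omega(H_t)$, which the learner never has to prepare. Appendix~\ref{app:regret} proves Lemma~\ref{lem:smooth}, Theorem~\ref{thm:regret} and Corollary~\ref{cor:games}.

\section{Learning from Black-Box Measurements}\label{sec:blackbox}

A \emph{black-box learner with budget $q$} is a quantum algorithm of unrestricted running time. In round $t$ it has access to the gate
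\[
G_t:=\sum_{i=0}^t|i\rangle\langle i|\otimes(\I-2E_i),\qquad E_0:=0,
\]
which lets it perform any of the projective measurements $E_1,\ldots,E_t$ coherently. It may use these gates $q$ times in total. It may also query a $\QMA$ oracle any number of times, even in superposition, about verifiers that use $G_t$ and are described by at most $q$ bits. Such a verifier has at most $q$ gates and $q$ witness qubits.

The key fact is that a verifier cannot tell a random subspace of dimension about $q$ from a far larger one. Fix an $N$-dimensional subspace of the query register, and let $P^{(j)}$ be a Haar-random projector of rank $j$ inside it.

\begin{lemma}\label{lem:sat}
There is a constant $C$ such that the following holds. Let a verifier have at most $q$ witness qubits and make at most $q$ controlled queries to $\I-2P$, its other gates being arbitrary. Let $\nu_j$ be the mean of its value for $P=P^{(j)}$. If $k=q+4\le K$ and $N\ge Cq^4K\log^2K$, then $|\nu_K-\nu_k|\le1/25$.
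\end{lemma}

The value is also sharply concentrated, so a single table of answers is valid for almost all subspaces of either dimension. Appendix~\ref{app:sat} proves the lemma. Appendix~\ref{app:lower} deduces Theorems~\ref{thm:blackbox} and~\ref{thm:oracle}.

\section{Open Problems}

Can a learner with a $\QMA$ oracle make $O(n/\varepsilon^2)$ mistakes on named measurements, with no factor of $m$? By Theorem~\ref{thm:blackbox}, it would have to do more than run the measurements it has seen. Can it achieve regret $\mathrm{poly}(n,m)\sqrt T$?

The hardness in Theorem~\ref{thm:regret} uses guarantee~(ii). Would a weaker oracle, such as one for $\mathsf{QCMA}$, suffice for Theorem~\ref{thm:mistake}? Finally, our proof of Theorem~\ref{thm:oracle} relies on concentration on the unitary group, and we do not know whether the theorem holds for a purely classical oracle.

\begin{thebibliography}{99}\small
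\bibitem{aar05} S.~Aaronson. Limitations of quantum advice and one-way communication. \emph{Theory of Computing}, 2005.
\bibitem{aar07} S.~Aaronson. The learnability of quantum states. \emph{Proc. Royal Society A}, 2007.
\bibitem{achkn} S.~Aaronson, X.~Chen, E.~Hazan, S.~Kale and A.~Nayak. Online learning of quantum states. \emph{NeurIPS}, 2018.
\bibitem{ad} S.~Aaronson and A.~Drucker. A full characterization of quantum advice. \emph{SIAM J. Computing}, 2014.
\bibitem{akkt} S.~Aaronson, R.~Kothari, W.~Kretschmer and J.~Thaler. Quantum lower bounds for approximate counting via Laurent polynomials. \emph{CCC}, 2020.
\bibitem{ar} D.~Aharonov and O.~Regev. A lattice problem in quantum NP. \emph{FOCS}, 2003.
\bibitem{aw} R.~Ahlswede and A.~Winter. Strong converse for identification via quantum channels. \emph{IEEE Trans. Information Theory}, 2002.
\bibitem{abch} N.~Alon, S.~Ben-David, N.~Cesa-Bianchi and D.~Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. \emph{J. ACM}, 1997.
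\bibitem{bbbv} C.~Bennett, E.~Bernstein, G.~Brassard and U.~Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J. Computing}, 1997.
\bibitem{bcgw} S.~Bravyi, A.~Chowdhury, D.~Gosset and P.~Wocjan. On the complexity of quantum partition functions. arXiv:2110.15466, 2021.
\bibitem{bcgkt} N.~Bshouty, R.~Cleve, R.~Gavald\`a, S.~Kannan and C.~Tamon. Oracles and queries that are sufficient for exact learning. \emph{JCSS}, 1996.
\bibitem{cai} J.-Y.~Cai. $\mathsf{S}_2^p\subseteq\mathsf{ZPP}^{\NP}$. \emph{JCSS}, 2007.
\bibitem{wish} S.~Ermon, C.~Gomes, A.~Sabharwal and B.~Selman. Taming the curse of dimensionality: discrete integration by hashing and optimization. \emph{ICML}, 2013.
\bibitem{fiku} L.~Fortnow, R.~Impagliazzo, V.~Kabanets and C.~Umans. On the complexity of succinct zero-sum games. \emph{Computational Complexity}, 2008.
\bibitem{gw} S.~Ghosh and J.~Watrous. Complexity limitations on one-turn quantum refereed games. \emph{Theory of Computing Systems}, 2023.
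\bibitem{ghms} S.~Goel, S.~Hanneke, S.~Moran and A.~Shetty. Adversarial resilience in sequential prediction via abstention. \emph{NeurIPS}, 2023.
\bibitem{kv} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{JCSS}, 2005.
\bibitem{kw} J.~K\"obler and O.~Watanabe. New collapse consequences of NP having small circuits. \emph{SIAM J. Computing}, 1998.
\bibitem{kret} W.~Kretschmer. Quantum pseudorandomness and classical complexity. \emph{TQC}, 2021.
\bibitem{liu} Y.-K.~Liu. Consistency of local density matrices is QMA-complete. \emph{RANDOM}, 2006.
\bibitem{meckes} E.~Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem{nirkhe} C.~Nirkhe. An alternate proof of the QMA lower bound for set-size estimation. arXiv:2611.21994, 2026.
\bibitem{pajor} A.~Pajor. \emph{Sous-espaces $\ell_1^n$ des espaces de Banach}. Hermann, 1985.
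\bibitem{rss} A.~Rakhlin, O.~Shamir and K.~Sridharan. Relax and randomize: from value to algorithms. \emph{NeurIPS}, 2012.
\bibitem{sy} A.~She and H.~Yuen. Unitary property testing lower bounds by polynomials. \emph{ITCS}, 2023.
\bibitem{stock} L.~Stockmeyer. The complexity of approximate counting. \emph{STOC}, 1983.
\end{thebibliography}

\appendix

\section{Auxiliary Lemmas}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
(a) The witness consists of $R$ registers of $n$ qubits each. For each register in turn, the verifier picks a uniform $j\in\{1,\ldots,J\}$ and measures $E_j$. Let $\hat p_j$ be $J/R$ times the number of registers on which $E_j$ was picked and accepted. The verifier evaluates $g(\hat p)$ to within $1/(8a)$, and accepts if the result is at least $\theta-1/(2a)$.

For an arbitrary witness, let $\rho_i$ be the state of register $i$ conditioned on all earlier choices and outcomes. Let $\bar\rho=R^{-1}\sum_i\rho_i$, a random element of $C_n$. Then $R(\hat p_j-\Tr(E_j\bar\rho))$ is a sum of martingale differences bounded by $J$. By Azuma's inequality, a polynomial $R$ ensures that, with probability $2/3$, the value $g(\hat p)$ is within $1/(4a)$ of $g(\Tr(E_1\bar\rho),\ldots,\Tr(E_J\bar\rho))$. The latter is at most the maximum, which proves soundness. For completeness, take $R$ copies of a maximizer $\rho$, so that $\bar\rho=\rho$.

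(b) For a maximum, the witness includes the maximizing string, which the verifier measures. For a sum, the witness includes a classical lower bound for each term and a witness for each bound. The verifier checks that the bounds add up, and runs an amplified verifier for each of them with a suitably smaller gap. The joint acceptance operator is a tensor product, so one false bound makes it small on every witness.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $Z$ be the sum. Give an $r$-tuple $\mathbf z=(z_1,\ldots,z_r)$ the weight $w(\mathbf z)=\exp\sum_if(x,z_i)$, so the weights sum to $Z^r$. Let $K=rk$, and let $h$ be a uniformly random affine map from $\mathbb{F}_2^K$ to itself. Write $j(\mathbf z)$ for the number of leading zeros of $h(\mathbf z)$, and set
\[
W:=\max_{\mathbf z}2^{j(\mathbf z)}w(\mathbf z).
\]
By Lemma~\ref{lem:cert}(b), $\log W$ is a certifiable function of $(x,h)$, so we can estimate it to within $1$.

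Since $\Pr[2^{j(\mathbf z)}\ge u]\le1/u$, a union bound gives $\Pr[W\ge16Z^r]\le1/16$. For the other direction, sort the weights as $w_1\ge w_2\ge\cdots$. As $\sum_{i\le2^K}1/i\le K+1$, some $i$ satisfies $iw_i\ge Z^r/(K+1)$. We claim that $W\ge iw_i/32$ with probability at least $15/16$. This is immediate if $i<32$. Otherwise choose $j$ with $16\le i/2^j<32$. By pairwise independence and Chebyshev's inequality, with probability at least $15/16$ one of the $i$ heaviest tuples has $j(\mathbf z)\ge j$, which proves the claim.

So with probability at least $7/8$ we have $|\log W-r\log Z|\le\log(32(rk+1))$. Divide the estimate by $r$, for a large enough $r=\mathrm{poly}(k,a)$, and take the median of $O(\log(1/\delta))$ trials.
\end{proof}

The next three lemmas are standard. We use the fact that, for unit vectors, acceptance probabilities differ by at most the Euclidean distance.

\begin{lemma}[hybrid argument~\cite{bbbv}]\label{lem:hybrid}
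Let $P$ be a rank-$j$ projector inside an $N$-dimensional space. Let $Q$ be a Haar-random projector of rank $j'-j$ inside the same space and orthogonal to $P$. Consider an algorithm that makes $q$ controlled queries to $\I-2P$, on an input independent of $Q$. Replacing $P$ by $P+Q$ changes its acceptance probability by at most $2q\sqrt{j'/N}$ in expected absolute value.
\end{lemma}

\begin{proof}
Let $\psi_i$ be the purified state before query $i$ in the run with $P$. The final states differ by at most $2\sum_i\|Q\psi_i\|$, and $\E\|Q\psi_i\|^2\le(j'-j)/(N-j)\le j'/N$.
\end{proof}

\begin{lemma}\label{lem:conc}
Let a verifier make at most $q$ uses of $(\I\otimes U)G(\I\otimes U^\dagger)$, where $G$ is a fixed unitary and $U$ is Haar-random on an $N$-dimensional subspace. Its value exceeds its mean by $x$ with probability at most $\exp(-(N-2)x^2/(96q^2))$. The same bound holds for deviations below the mean.
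\end{lemma}

\begin{proof}
Changing $U$ to $U'$ moves the final state by at most $2q\|U-U'\|$, for every witness. So the value is $2q$-Lipschitz in the Hilbert--Schmidt norm. By~\cite[Theorem~5.17]{meckes}, an $L$-Lipschitz function on $\mathrm U(N)$ exceeds its mean by $x$ with probability at most $\exp(-(N-2)x^2/(24L^2))$.
\end{proof}

\begin{lemma}[cf.~\cite{sy}]\label{lem:poly}
If $f$ is a polynomial of degree $D$ in the entries of a matrix, then $\E f(P^{(j)})$ agrees, for $j=0,\ldots,N$, with a polynomial in $j$ of degree at most $D$.
\end{lemma}

\begin{proof}
It suffices to treat the entries of $\E(P^{(j)})^{\otimes d}$ for $d\le D$. This operator commutes with every $U^{\otimes d}$. By Schur--Weyl duality it lies in the span of the permutations of the tensor factors, so it is a fixed linear function of its inner products with them. Its inner product with a permutation that has $c$ cycles is $j^c$.
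\end{proof}

\section{Proof of Lemma~\ref{lem:compute}}\label{app:compute}

(a) By Lemma~\ref{lem:range}, discarding lists longer than some $K=O(B+\log(2a))$ changes $\log\Phi(F)$ by at most $1/(3a)$. For $|S|\le K$ and $\sigma\in\{\pm1\}^K$, let $u(S,\sigma)$ be the maximum inside the definition of $U_S(F)$. It is certifiable by Lemma~\ref{lem:cert}(a), and it lies within $K$ of $-\min F$.

Draw $R$ independent sign vectors, and let $\hat U_S$ be the average of $u(S,\cdot)$ over them. The same vectors serve for every $S$. There are at most $2^{mK+1}$ lists. By Hoeffding's inequality and a union bound, a polynomial $R$ ensures that, with probability $1-\delta/2$, every list satisfies $\beta|\hat U_S-U_S(F)|\le1/(3a)$.

With the sign vectors as part of the input, $\beta\hat U_S-2\kappa|S|$ is certifiable by Lemma~\ref{lem:cert}(b). Encode each list uniquely as a string of one fixed length. Lemma~\ref{lem:count} then estimates the logarithm of
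\[
\hat\Phi:=\sum_{|S|\le K}e^{\beta\hat U_S-2\kappa|S|}
\]
to within $1/(3a)$.

(b) Let $\hat\Phi_y$ be this sum for the penalty $F+\eta\Tr(E_y\,\cdot\,)$. Include the $2^m$ names in the union bound, so that every $\log\hat\Phi_y$ is within $1/(4a)$ of its target. For a prefix $x$ and an integer $r$, the quantity
\[
\frac1r\log\sum_{y\text{ extends }x}\hat\Phi_y^{\,r}
\]
is within $m/r$ of the largest $\log\hat\Phi_y$ over those $y$. Expanding the power gives a sum over $(y,S_1,\ldots,S_r)$, to which Lemma~\ref{lem:count} applies. So we can estimate the maximum under any prefix to within $1/(4am)$. Fix the bits of $y$ one at a time, following the larger estimate. This loses at most $1/(2a)$ in $\log\hat\Phi_y$, and hence at most $1/a$ in all.\qed

\section{Proofs of Theorem~\ref{thm:regret} and Corollary~\ref{cor:games}}\label{app:regret}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
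Write $E=E_y$ and $d_S(x):=U_S(H+xE)-U_S(H)$. The function $d_S$ is convex, with $d_S(0)=0$ and slopes in $[-1,0]$. We have
\begin{equation}\label{eq:diff}
\Psi(H+xE)-\Psi(H)=\frac1\beta\log\E_{S\sim\pi}e^{\beta d_S(x)}.
\end{equation}
In particular the left side is convex in $x$, and $p_y^-\ge0$.

Evaluating the maximum for $H+xE$ at the ground states chosen for $H$ gives $\E_\pi d_S(x)\ge-x\Tr(E\,\omega(H))$. By Jensen's inequality, the same lower bound holds for Eq.~\eqref{eq:diff}. Taking $x=\pm\eta$ proves the two middle inequalities of the lemma.

For the last inequality, let $D_S:=U_{Sy}(H)-U_S(H)=\frac12(d_S(1)+d_S(-1))$. Eq.~\eqref{eq:append} says that $\E_\pi e^{\beta D_S}\le e^{2\kappa}$, so $\E_\pi D_S\le2\kappa/\beta$. By convexity, $d_S(\eta)+d_S(-\eta)\le2\eta D_S$. Each of $d_S(\pm\eta)$ lies in an interval of length $\eta$. Hoeffding's lemma applied to Eq.~\eqref{eq:diff} therefore gives
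\[
\eta(p_y^+-p_y^-)\le\E_\pi[d_S(\eta)+d_S(-\eta)]+\frac{\beta\eta^2}4\le\eta\Big(\frac{4\kappa}\beta+\frac{\beta\eta}4\Big)=\eta\Delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Both guarantees are trivial if $T<n\kappa$. Otherwise $\eta\le1$, and we run Algorithm~\ref{alg:regret}, for which $\Delta=2(n\kappa/T)^{1/4}$. By Lemma~\ref{lem:compute}(a) it runs in polynomial time, and all its estimates are accurate with probability $1-\delta$. Then Lemma~\ref{lem:smooth} puts $v_t$ within $2\Delta$ of each of $p^-_{y_t}(H_t)$, $\Tr(E_{y_t}\omega_t)$ and $p^+_{y_t}(H_t)$. This proves~(ii).

By convexity, $\Psi(H_{t+1})-\Psi(H_t)$ is at most $-\eta g_tp^-_{y_t}(H_t)$ if $g_t\ge0$, and at most $-\eta g_tp^+_{y_t}(H_t)$ if $g_t<0$. In both cases it is at most $-\eta g_tv_t+2\eta\Delta$. Lemma~\ref{lem:range} gives $\Psi(H_{T+1})\ge-\Tr(H_{T+1}\varphi)$ for every state $\varphi$, and it also bounds $\Psi(0)$. Summing over $t$,
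\[
\sum_{t=1}^Tg_t\big(v_t-\Tr(E_{y_t}\varphi)\big)\le\frac{\Psi(0)}\eta+2\Delta T\le\frac{\log2}{\beta\eta}+\frac{\beta n}{2\kappa\eta}+2\Delta T\le4\Delta T.
\]
The last step uses $\beta\eta=2\Delta$, $\Delta^2T\ge1$ and $\beta n/(2\kappa\eta)=\Delta T$. As the losses are convex, the regret is at most $4L\Delta T$. This proves~(i).

If $\BQP=\QMA$, a quantum computer can supply valid oracle answers with high probability. Conversely, let $A$ be the acceptance operator of a $\QMA$ verifier with an $n$-qubit witness. Present the measurement $A$ for $T$ rounds with loss $\ell_t(v)=1-v$, where $m=1$ and $T$ is a large multiple of $n$. If $\|A\|\ge2/3$, then (i) makes the average prediction exceed $1/2$. If $\|A\|\le1/3$, then (ii) keeps it below $1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:games}]
Let $w=\max_\rho\min_y\Tr(E_y\rho)$. Run Algorithm~\ref{alg:regret} with $\ell_t(v)=1-v$, and play the adversary as well. By Lemma~\ref{lem:compute}(b), we can choose $y_t$ to minimize $p_y^-(H_t)$ to within $\Delta$. Then
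\[
v_t\le\min_yp_y^-(H_t)+2\Delta\le\min_y\Tr(E_y\omega_t)+2\Delta\le w+2\Delta.
\]
The regret bound against an optimal $\rho$ shows that the average of the $v_t$ is at least $w-4\Delta$. So $T=O(nm/\varepsilon^4)$ rounds suffice.

For (i), let $E_y$ be the measurement that runs the referee with classical message $y$, and accepts when the quantum player wins. By the minimax theorem, $w$ is the value of the game for that player.

For (ii), consider a statement $\forall y\,\exists z\,R(x,y,z)$. If $\NP\subseteq\BQP/\mathsf{qpoly}$, then self-reduction gives a uniform circuit which, supplied with enough copies of the right advice, finds a valid $z$ with probability $2/3$ whenever one exists. Let $E_y$ run this circuit with the measured state as advice, and accept if $R(x,y,z)$ holds. Then $w\ge2/3$ if the statement is true, and $w=0$ otherwise.
\end{proof}

\section{Proof of Lemma~\ref{lem:sat}}\label{app:sat}

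Set $\tau=1/100$, $\Lambda=k\log(2K)$, $r=\lceil2\Lambda/\tau^2\rceil$ and $D=2qr$. Then $D=O(q^2\log K)$. For large enough $C$, the hypothesis on $N$ gives
\[
2q\sqrt{K/N}\le\tau,\qquad\frac{(N-2)\tau^2}{96q^2}\ge\Lambda,\qquad4D^2K\le N.
\]
Apply Lemma~\ref{lem:hybrid} to an optimal witness for the smaller projector. This shows that $\nu_{j'}\ge\nu_j-\tau$ whenever $j\le j'\le K$. In particular $\nu_K\ge\nu_k-\tau$. Suppose, for contradiction, that $\nu_K>\nu_k+4\tau$.

Let $\theta=\nu_k+2\tau$ and $p(x)=\Pr[\mathrm{Binomial}(r,x)\ge(\theta+\tau/2)r]$. This polynomial has degree at most $r$ and maps $[0,1]$ into itself. By Hoeffding's inequality it is at most $e^{-\Lambda}$ on $[0,\theta]$, and at least $1-e^{-\Lambda}$ on $[\theta+\tau,1]$.

Let $A(P)$ be the verifier's acceptance operator, whose norm is the value. Its dimension is at most $2^q$, and its entries are polynomials of degree at most $2q$ in the entries of the Hermitian matrix $P$. By Lemma~\ref{lem:poly},
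\[
\phi(j):=\E\Tr p\big(A(P^{(j)})\big)
\]
extends to a real polynomial of degree at most $D$. It satisfies $0\le\phi(j)\le2^q$ for $j=0,\ldots,N$. We have $\nu_j\le\theta-\tau$ for $j<k$, and $\nu_K>\theta+2\tau$. So Lemma~\ref{lem:conc} gives
\begin{equation}\label{eq:phi}
\phi(j)\le2^{q+1}e^{-\Lambda}\quad(0\le j<k),\qquad\phi(K)\ge(1-e^{-\Lambda})^2\ge\tfrac12.
\end{equation}

Let $M$ be the maximum of $|\phi|$ on $[0,N]$. Markov's inequality for polynomials gives $|\phi'|\le2D^2M/N$ there. Every point is within $1/2$ of an integer, so $M\le2^q+D^2M/N$, whence $M\le2^{q+1}$. Applying Markov's inequality $k$ times gives $|\phi^{(k)}|\le(2D^2/N)^k2^{q+1}$ on $[0,N]$.

Now interpolate $\phi$ at $0,\ldots,k-1$ and evaluate at $K$. Each Lagrange basis polynomial has magnitude at most $K^{k-1}$ there. By the remainder formula,
\[
\phi(K)\le kK^{k-1}2^{q+1}e^{-\Lambda}+\Big(\frac{2D^2K}N\Big)^k2^{q+1}\le\frac18+\frac18,
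\]
since $2^{q+1}=2^k/8$ and $e^{-\Lambda}=(2K)^{-k}$. This contradicts Eq.~\eqref{eq:phi}.\qed

\section{Proofs of Theorems~\ref{thm:blackbox} and~\ref{thm:oracle}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:blackbox}]
Let $k=q+4$. Take $T+1$ mutually orthogonal projectors of rank $k$, and conjugate them by one Haar-random unitary to get $B_1,\ldots,B_{T+1}$. Let $\rho$ be a pure state in the range of $B_{T+1}$. Draw independent uniform bits $c_1,\ldots,c_T$, and set
\[
E_t:=\begin{cases}B_t&\text{if }c_t=0,\\B_{t+1}+\cdots+B_{T+1}&\text{if }c_t=1.\end{cases}
\]
These projectors commute, and $\Tr(E_t\rho)=c_t$.

Fix $t$ and $c_1,\ldots,c_{t-1}$. Put $X=E_t$ and $Y=B_t+\cdots+B_{T+1}-X$. Each of $E_1,\ldots,E_t$ is a sum of some of $B_1,\ldots,B_{t-1},X,Y$, by a formula that does not involve $c_t$. The bit $c_t$ only decides whether the ranks of $(X,Y)$ are $(k,K)$ or $(K,k)$, where $K=(T+1-t)k$. Define the \emph{balanced experiment} by the same formulas, with ranks $(k,k)$.

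For either value of $c_t$, condition on $B_1,\ldots,B_t$. The remaining projector $P\in\{X,Y\}$ is Haar-random of rank $K$ in a space of dimension $2^n-tk\ge2^{n-1}$. Giving it rank $k$ instead produces the balanced experiment. Moreover, each of $G_1,\ldots,G_t$ is a fixed unitary times one controlled query to $\I-2P$. So Lemmas~\ref{lem:hybrid} and~\ref{lem:sat} apply, the latter because $q^4K\log^2K=O(n^22^{6n/7})$.

In round $t$, let the oracle say yes to $V$ exactly when the mean of $\val(V)$ in the balanced experiment is at least $1/2$. These answers depend only on $c_1,\ldots,c_{t-1}$. By Lemma~\ref{lem:sat}, the true mean given $c_t$ is within $1/25$ of the balanced mean. By Lemma~\ref{lem:conc}, $\val(V)$ is within $1/10$ of the true mean, except with probability $\exp(-\Omega(2^{5n/7}))$. Since $1/25+1/10<1/6$, the answer is then valid. A union bound over $T$ rounds and $2^{q+1}$ verifiers shows that all answers are valid, except with probability less than $2^{-n}$. In that exceptional event, substitute any valid oracle.

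With the answers just defined, the learner's run up to its prediction in round $t$ is a fixed algorithm making $q$ queries to $G_1,\ldots,G_t$. In the balanced experiment its output is independent of $c_t$, so it is within $\varepsilon$ of $c_t$ with probability at most $1/2$. By Lemma~\ref{lem:hybrid}, the true probability exceeds this by at most
\[
2q\sqrt{Tk/2^{n-1}}+2^{-n}=O(2^{-3n/14}),
\]
which is below $2^{-n/5}$ for large $n$. Sum over $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $n_1$ be a large power of two, and let $n_{i+1}=2^{n_i}$. Independently for each $n=n_i$, toss a fair coin to choose the rank $2^{n/8}$ or $2^{n/2}$, and let $P_n$ be Haar-random of that rank. For other $n$, let $P_n=\I$.

We define the language $\mathcal A$ by induction on length. Read a string of length $q$ as a verifier $V$, which may query $\I-2P_n$ for $n\le q$ and may query $\mathcal A$ on shorter strings. Call $n_i$ \emph{long} for $q$ if $20\log_2q<n_i\le q$. At most one $n_i$ is long. Put $V$ in $\mathcal A$ if the mean of $\val(V)$ is at least $1/2$ when the long projector, if any, is replaced by a fresh Haar-random projector of rank $q+4$. Everything else is held fixed in this mean. By induction, $\mathcal A$ on lengths up to $q$ depends only on the $P_n$ with $n\le20\log_2q$.

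If no length is long, the answer for $V$ is valid. If $n$ is long, condition on the earlier projectors and on the rank of $P_n$. Since $q<2^{n/20}$, Lemmas~\ref{lem:sat} and~\ref{lem:conc} apply as in the previous proof. The answer is invalid with probability at most
\[
2\exp(-\Omega(2^{n}/q^2))\le2\exp(-\Omega(q^92^{0.45n_1})).
\]
For large $n_1$, these bounds sum to less than $1/2$ over all strings. So with probability at least $1/2$, every answer is valid. In that case any $\QMA$ problem is decided by one query to $\mathcal A$ on a padded description of its verifier, and $\BQP=\QMA$.

Now fix a polynomial-time quantum algorithm, and let $n=n_i$ be large. On input $1^n$ it cannot query $P_{n_{i+1}}$, and the part of $\mathcal A$ that it can reach is determined by the earlier projectors. Condition on those. By Lemma~\ref{lem:hybrid} with $j=0$, for either rank its acceptance probability is within $o(1)$, in expectation, of one fixed number. Hence, with probability at least $1/2-o(1)$ over $P_n$, it fails to identify the rank with bounded error. So it succeeds on all large $n_i$ with probability zero.

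There are countably many algorithms, so some oracle with $\BQP=\QMA$ defeats them all. An estimate within a factor $2^{n/6}$ would identify the rank, because the two ranks differ by a factor $2^{3n/8}$.
\end{proof}

\end{document}
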